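# The Sample Size Threshold for Group-wise Mixtures in Multi-Task Learning, Attained in Polynomial Time for Gaussian Designs with Long Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task regression with group-wise mixtures, each group of covariates divides the tasks into its own clusters. The existing guarantee for this model needs more subjects than any task has nonzero coefficients. We show that the required number of subjects is governed instead by the linear dependencies among the clusters, through a density $\gamma$ that can be smaller by a factor as large as the number of tasks. With fewer than $\gamma$ subjects, no design determines the cluster centers, even when the labels are known. Our main result is a polynomial-time, noise-stable algorithm that needs only $(1+\epsilon)\gamma$ subjects and is given neither the labels nor the numbers of clusters. It recovers every label when the centers are sufficiently separated. The result assumes a standard Gaussian design, groups of comparable length exceeding the number of clusters per group by a polylogarithmic factor, and a sample size exceeding the total number of clusters by a squared logarithmic factor. The same algorithm attains a separate threshold for each task and each contrast of tasks. We prove that these thresholds are sharp for fixed labels and growing groups.

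## 1 Introduction

Communities in a biological system are sometimes visible only through the response of the system to outside factors. Yao et al. proposed a multi-task regression model for this situation. The tasks are brain regions, the covariates are grouped into genes, and the regions on which a gene has a common effect form a subnetwork. Different genes may induce different subnetworks.

The scarce resource in such studies is the number of subjects $n$. With 1056 subjects, Yao et al. analyzed one chromosome at a time. Their theory fits each of the $p$ tasks separately and then clusters the estimates, so $n$ must exceed the number of nonzero coefficients of every task by a logarithmic factor. It allows two Gaussian components per gene and gives no convergence rate for the iterations. A basic question therefore remains: how many subjects does a given collection of subnetworks require?

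We answer it through the subspace $V_\ell\subset\mathbb R^p$ spanned by the indicators of the subnetworks of gene $\ell$. If that gene has $d_\ell$ covariates, the threshold is

$$\gamma=\max_{W\ne0}\frac{\sum_\ell d_\ell\dim(V_\ell\cap W)}{\dim W},\tag{1.1}$$

where $W$ ranges over the subspaces of $\mathbb R^p$. Let $K$ be the largest number of subnetworks of one gene, and $k$ their total number.

- With $n<\gamma$, no design determines the centers. With $n\ge\gamma+K$, generic noiseless data determine both the centers and the labels (Proposition 1).
- Each contrast $u$ of the tasks has its own threshold $\gamma(u)\le\gamma$. One polynomial-time algorithm stably estimates every contrast with $\gamma(u)<(1-\epsilon)n$. When $\gamma<(1-\epsilon)n$ and the centers are sufficiently separated, it recovers all the labels (Theorem 1). This requires a standard Gaussian design, comparable group lengths of at least $K$ times a polylogarithmic factor, and $n\gtrsim kL^2$, where $L$ is logarithmic in the signal-to-noise ratio. The labels are arbitrary, and the error bound contains a conditioning factor that depends on them.
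- For fixed labels, long groups and a standard Gaussian design, no method stably estimates a contrast with $\gamma(u)>(1+\epsilon)n$. If the clusters also have no internal variation and $\gamma>(1+\epsilon)n$, a gene with arbitrarily well separated subnetworks can be undetectable (Theorem 2).

The closest earlier threshold is the sparsity-overlap function of Obozinski et al. (2011). It governs support recovery by the multivariate group Lasso when $n$ exceeds the number of active covariates. For scalar groups and a standard Gaussian design it equals $\|\sum_\ell P_{V_\ell}\|$, with $V_\ell$ the line spanned by row $\ell$ of the coefficient matrix. By Lemma 2, $\gamma$ is the infimum of this quantity over invertible transformations of the tasks. Message passing with James–Stein shrinkage reaches the number of active covariates for long groups (Donoho et al., 2013) and for many tasks (Dey and Donoho, 2025). Our threshold can be far below that number.

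Feature-specific task clusters were studied by Zhong and Kwok (2012), and Li and Li (2026) obtain minimax rates when each row is constant apart from a few exceptions. Li et al. (2019) treat blocks of low rank under a restricted eigenvalue assumption. Baron et al. (2009) and Strohmer and Wei (2017) study related problems under different measurement models. To our knowledge, none of these works identifies or attains (1.1).

Section 2 gives the model and the thresholds, and Section 3 the algorithm. Section 4 contains the main results with their proofs. Section 5 works out examples, including independently drawn labels.

## 2 Model

We observe $X=[X_1,\dots,X_q]$, with $X_\ell\in\mathbb R^{n\times d_\ell}$, and

$$Y=\sum_{\ell=1}^qX_\ell B_\ell+E=XB+E,\qquad B_\ell=[b_{\ell1},\dots,b_{\ell p}].\tag{2.1}$$

The rows of $E$ are i.i.d. $N(0,\Sigma)$, where $\Sigma$ is unknown and $0\prec\Sigma\preceq\sigma^2I_p$. The labels $z_{\ell j}\in\{0,\dots,K_\ell\}$ are fixed and unknown, and each of $1,\dots,K_\ell$ occurs. We have $b_{\ell j}=0$ if $z_{\ell j}=0$, and $b_{\ell j}\sim N(\mu_{\ell a},\tau^2I)$ if $z_{\ell j}=a\ge1$. The $b_{\ell j}$, $X$ and $E$ are independent, and $\tau\ge0$ is known. Conditionally on its labels, the model of Yao et al. is the case $\tau=1$, $\Sigma=\sigma^2I$.

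Factor $\ell$ is *active* if $K_\ell\ge1$, and we assume that some factor is active. Put

$$d=\sum_\ell d_\ell,\quad d_0=\min_\ell d_\ell,\quad K=\max_\ell K_\ell,\quad k=\sum_\ell K_\ell,\quad s=\sum_{\ell\text{ active}}d_\ell,\quad D=\sum_\ell d_\ell K_\ell.$$

Let $Z_\ell\in\{0,1\}^{p\times K_\ell}$ have entries $\mathbb 1\{z_{\ell j}=a\}$, and let $V_\ell$ be its column space. Write $B=M+\Xi$, where $M_\ell=[\mu_{\ell1},\dots,\mu_{\ell K_\ell}]Z_\ell^\top$. For given labels, $M$ ranges over the $D$-dimensional space $\mathcal M$ of matrices whose rows in block $\ell$ lie in $V_\ell$.

The numerator of (1.1) is

$$f(W)=\sum_\ell d_\ell\dim(V_\ell\cap W).$$

It counts the parameters whose effects stay inside $W$. Each subject supplies only $\dim W$ equations about them.

To treat individual contrasts, put $f_\nu(W)=f(W)-\nu\dim W$ for $\nu>0$. We have

$$f_\nu(W+W')+f_\nu(W\cap W')\ge f_\nu(W)+f_\nu(W'),$$

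so $f_\nu$ has a largest maximizer $W_\nu$. Thus

$$\begin{aligned}f(W)-f(W_\nu)&<\nu(\dim W-\dim W_\nu)&&\text{if }W\supsetneq W_\nu,\\ f(W_\nu)-f(W)&\ge\nu(\dim W_\nu-\dim W)&&\text{if }W\subset W_\nu.\end{aligned}\tag{2.2}$$

For $\nu<\nu'$, the second line at $\nu'$ gives

$$f_\nu(W_\nu+W_{\nu'})-f_\nu(W_\nu)\ge f_\nu(W_{\nu'})-f_\nu(W_\nu\cap W_{\nu'})\ge0.$$

Hence $W_\nu$ decreases with $\nu$. This chain is the analogue, for subspaces, of the filtration of Harder and Narasimhan (1975). The threshold of a contrast $u\in\mathbb R^p$ is

$$\gamma(u)=\inf\{\nu>0:u\perp W_\nu\}.\tag{2.3}$$

Since $W_\nu=0$ exactly when $\nu>\gamma$, we have $\gamma=\max_j\gamma(e_j)$. For $\nu\le d_0$, (2.2) gives $W_\nu=\sum_\ell V_\ell$. So $\gamma(u)\ge d_0$ unless $Mu=0$ for all $M\in\mathcal M$.

## 3 Methodology

We first explain the idea. Write $P_V$ for the orthogonal projection onto $V$. For $\Theta\succ0$, the shorted operator of Anderson (1971) is $\mathcal S_V(\Theta)=\Theta^{1/2}P_{\Theta^{-1/2}V}\Theta^{1/2}$. It satisfies

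$$u^\top\mathcal S_V(\Theta)u=\max\{(u^\top v)^2:v\in V,\ v^\top\Theta^{-1}v\le1\},\tag{3.1}$$

and is therefore increasing in $\Theta$.

Suppose that the prediction errors of the current estimate have covariance $T$ across tasks. A debiasing step on $n$ new subjects would show each $B_\ell$ in noise with row covariance $T/n$. Projecting onto $V_\ell$ in the metric of that noise would give the new covariance

$$\Sigma+\frac1n\sum_\ell d_\ell\,\mathcal S_{V_\ell}(T).$$

Lemma 2 shows that this recursion has a fixed point exactly when $n>\gamma$.

There are three obstacles. We cannot afford $n$ new subjects in every round, so we reuse one main sample and correct its residuals with a small new batch. The $V_\ell$ are unknown, so we estimate the span of the centers of each factor instead. That estimate is too noisy when $p$ is large relative to $d_0$, so we compute it from a few random contrasts.

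Fix $\epsilon\in(0,1/2]$, a number of rounds $L$ and a small constant $c_1$. Set

$$\eta=\frac\epsilon{50},\qquad r=\min\{p,\lfloor c_1d_0/L^2\rfloor\},\qquad n'=\Big\lfloor\frac{\eta n}{2L}\Big\rfloor,\qquad n_0=n-2Ln',\qquad\omega=\frac{2\tau\sqrt n}\eta.$$

- **Step 1.** Split the subjects into a main sample $(X^{\rm m},Y^{\rm m})$ of size $n_0$ and $2L$ batches of size $n'$. Let $A\in\mathbb R^{p\times r}$ be an orthonormal basis of a uniformly random $r$-dimensional subspace. Set $B^0=0$, and run Steps 2–4 for $t=0,\dots,L-1$.

- **Step 2.** Take an unused batch $(X',Y')$. For $i\le t$, form the residuals $\hat E_i=(Y^{\rm m}-X^{\rm m}B^i)A$ and $\hat E_i'=(Y'-X'B^i)A$. Apply Gram–Schmidt to the columns of $[\hat E_0,\dots,\hat E_t]$ and of $[\hat E_0',\dots,\hat E_t']$, skipping dependent columns. Call the results $U$ and $U'$. Set
$$O=B^tA+\frac{(X^{\rm m})^\top UU'^\top\hat E_t'}{\sqrt{n_0n'}},\qquad S=\frac{\hat E_t'^\top\hat E_t'}{n'}+\omega^2I_r.$$

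- **Step 3.** For each row block $O_\ell$, let $\hat U_\ell$ collect the left singular vectors of $O_\ell S^{-1/2}$ whose singular values exceed $(1+4\eta)\sqrt{d_\ell/n_0}$.

- **Step 4.** On another unused batch $(X'',Y'')$, regress $Y''$ on $[X_1''\hat U_1,\dots,X_q''\hat U_q]$ by least squares. With $\hat\beta_\ell$ the coefficient blocks, set $B_\ell^{t+1}=\hat U_\ell\hat\beta_\ell$.

- **Step 5.** Let $\zeta$ be a lower bound on the separation of the centers. For each $\ell$, take the columns of $B^L_\ell$ together with the origin, and link points at distance less than $\zeta/2$. The connected component of the origin receives label $0$. The other components are the subnetworks.

Each round consists of matrix products, orthogonalizations and $q$ singular value decompositions, so the running time is polynomial. The algorithm does not use $\gamma$, $\Sigma$, the $K_\ell$ or the number of active factors.

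## 4 Theoretical results

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A matrix is standard Gaussian if its entries are i.i.d. $N(0,1)$. Fix $\delta\in(0,1/2]$ and put

$$\bar\sigma^2=\sigma^2+\tau^2(s+n),\qquad\xi=K+\log(pq/\delta).$$

Each result says which of the following assumptions it uses.

- **Assumption 1 (design).** $X$ is standard Gaussian.
- **Assumption 2 (comparable groups).** $d_\ell\le C^*d_0$ for all $\ell$.
- **Assumption 3 (rounds, group length and sample size).**
$$L\ge\frac2\epsilon\log\Big(2+\frac{\|M\|^2}{\bar\sigma^2}\Big),\qquad d_0\ge C_1L^2\xi,\qquad n\ge\max\{d_0,\ C_1L^2k\}.$$

Unless stated otherwise, all constants, including $c_1$ and $C_1$, depend only on $\epsilon$ and $C^*$. The value of $C$ may change from line to line.

We use five lemmas. The first collects published results.

**Lemma 1** (Davidson and Szarek, 2001; Koltchinskii and Lounici, 2017). *Let $x\ge1$. Each of the following holds with probability at least $1-2e^{-x}$.*

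*(i) A standard Gaussian $m_1\times m_2$ matrix has norm at most $\sqrt{m_1}+\sqrt{m_2}+\sqrt{2x}$. If $m_1\ge m_2$, its smallest singular value is at least $\sqrt{m_1}-\sqrt{m_2}-\sqrt{2x}$.*

*(ii) If $\hat\Gamma$ is the second moment matrix of $m$ independent $N(0,\Gamma)$ vectors and $\|\Gamma\|\le1$, then $\|\hat\Gamma-\Gamma\|\le C(\sqrt y+y)$, where $y=(\operatorname{tr}\Gamma+x)/m$.*

By Jensen's inequality and Gaussian concentration, the upper bound in (i) remains true when a fixed set of entries is replaced by zeros.

The next lemma is a version of the link between subspace inequalities and matrix scaling. That link is known from robust scatter estimation (Kent and Tyler, 1988) and the Brascamp–Lieb inequalities (Bennett et al., 2008; Garg et al., 2018). We prove the form that we need.

**Lemma 2.** *Let $V_\ell$ be subspaces of a Euclidean space, and put $\Phi(\Theta)=I+\nu^{-1}\sum_\ell d_\ell\mathcal S_{V_\ell}(\Theta)$. Some $\Theta'\succ0$ satisfies $\Phi(\Theta')\preceq\Theta'$ if and only if $f(W)<\nu\dim W$ for all $W\ne0$. In that case there is a smallest such matrix $\Theta$, and $\Phi(\Theta)=\Theta$.*

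*Proof.* If $\Phi(\Theta')\preceq\Theta'$, then $\sum_\ell d_\ell P_{\Theta'^{-1/2}V_\ell}\prec\nu I$. Taking the trace against $P_{\Theta'^{-1/2}W}$ gives $f(W)<\nu\dim W$.

Conversely, let $\Theta_0=I$ and $\Theta_{t+1}=\Phi(\Theta_t)$. This sequence increases and stays below every such $\Theta'$. Its inverses $\Omega_t$ decrease to a limit $\Omega$. By continuity, it suffices to show that $W=\ker\Omega$ is zero. From $\Theta_t\preceq\Theta_{t+1}$ we get

$$I\preceq\Omega_t+\nu^{-1}\sum_\ell d_\ell P_{\Omega_t^{1/2}V_\ell}.\tag{4.1}$$

Let $\Pi_t$ project onto $\Omega_t^{1/2}W$. For $w\in W$ and any $v$,

$$|v^\top\Omega_tw|=|v^\top(\Omega_t-\Omega)w|\le\|\Omega_t-\Omega\|^{1/2}\|v\|\,\|\Omega_t^{1/2}w\|.$$

Hence $\|\Pi_t\Omega_t^{1/2}\|\to0$. On a complement $V_\ell'$ of $V_\ell\cap W$ in $V_\ell$, the ratio $\|\Omega_t^{1/2}v\|/\|v\|$ is bounded below uniformly in $t$. So $\Pi_t$ tends to zero uniformly on the unit vectors of $\Omega_t^{1/2}V_\ell'$, and

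$$\operatorname{tr}\big(\Pi_tP_{\Omega_t^{1/2}V_\ell}\big)\le\dim(V_\ell\cap W)+o(1).$$

The trace of (4.1) against $\Pi_t$ now gives $\nu\dim W\le f(W)$, which forces $W=0$. □

The usual perturbation argument would give $2\theta$ in the next lemma. That would cost a factor of four in the sample size.

**Lemma 3.** *Let $O=O_0+N$ with $\|N\|\le\theta$, and let $\Pi$ project onto the column space of $O_0$. Let $P$ project onto the left singular vectors of $O$ with singular values above $\theta$. Then $\operatorname{rank}P\le\operatorname{rank}O_0$ and $\|(I-P)O_0\|\le\theta+\|\Pi N\|$.*

*Proof.* The rank bound is Weyl's inequality. Put $J=OO^\top-\theta^2I$ and $J_-=-(I-P)J$, so that $0\preceq J_-\preceq\theta^2I$. Take a unit vector $x$ with $Px=0$, and write $x_1=\Pi x$ and $x_2=x-x_1$. We have $Jx=-J_-x$. Also $x_2^\top Jx_2\le0$, because $O^\top x_2=N^\top x_2$. Therefore

$$x_1^\top Jx_1\le-x^\top J_-x+2x_2^\top J_-x\le x_2^\top J_-x_2\le\theta^2\|x_2\|^2.$$

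This says that $\|O^\top x_1\|\le\theta$. Finally, $O_0^\top x=O^\top x_1-N^\top\Pi x$. □

Lemma 4 uses the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). A related Gram–Schmidt representation appears in Li and Wei (2022).

**Lemma 4.** *Let $\tilde X$ be a standard Gaussian $n_1\times n_2$ matrix, $m\le\min(n_1,n_2)$ and $x\ge1$. Let $Q=[Q_1,\dots,Q_m]$ have orthonormal columns, and let $U$ be the result of applying Gram–Schmidt to $\tilde XQ$.*

*(i) Suppose that each $Q_i$ is a function of $(\tilde XQ_j,\tilde X^\top U_j)_{j<i}$. On an enlarged probability space,*
$$\tilde X^\top U=\sqrt{n_1}\,Q+G+QF_0,$$
*where $G$ is standard Gaussian, $F_0$ is upper triangular, and $\|F_0\|\le C\sqrt{m+x}$ with probability at least $1-e^{-x}$.*

*(ii) If $Q$ is fixed, then $\tilde XQ=\sqrt{n_1}\,U(I+F)$, where $\|F\|\le C\sqrt{(m+x)/n_1}$ with probability at least $1-e^{-x}$.*

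*Proof.* (i) We use induction on $i$. Given the first $i-1$ pairs, the compression of $\tilde X$ to the orthogonal complements of $Q_1,\dots,Q_{i-1}$ and of $U_1,\dots,U_{i-1}$ is standard Gaussian, and the rest of $\tilde X$ is known.

Revealing $\tilde XQ_i$ reveals one column of this compression. That column is $\chi_iU_i$, where $\chi_i^2$ is chi-squared with $n_1-i+1$ degrees of freedom. The vector $\tilde X^\top U_i$ has component $0$ along $Q_j$ for $j<i$, and component $\chi_i$ along $Q_i$. Its remainder is one row of the unrevealed Gaussian part. Revealing it completes the induction step.

Add independent $N(0,1)$ coordinates along $Q_1,\dots,Q_i$ to this remainder, and call the result $G_i$. It is standard Gaussian given the past. The identity holds with $F_0=\operatorname{diag}(\chi_i-\sqrt{n_1})-G_0$, where $G_0$ is the upper triangular matrix of the added coordinates. Lemma 1(i) bounds both terms.

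(ii) The matrix $U^\top\tilde XQ$ is upper triangular, with diagonal entries $\chi_i$ and independent $N(0,1)$ entries above the diagonal. The same bounds apply. □

Lemma 5 is a form of sketching for ridge regression; compare Avron et al. (2017).

**Lemma 5.** *Let $T\succ0$ act on a Euclidean space $H$, let $\Theta=T+\lambda I$ with $\lambda>0$, and let $V\subset H$ be a subspace. Let $H'$ be spanned by $m$ independent standard Gaussian vectors of $H$, where $m\ge C\eta^{-2}\{\operatorname{tr}(T\Theta^{-1})+\dim V+x\}$ and $x\ge1$. With probability at least $1-2e^{-x}$,*

$$\sup_{0\ne u\in H'}\frac{(v^\top u)^2}{u^\top Tu}\ge(1-\eta)\,v^\top\Theta^{-1}v\qquad\text{for all }v\in V.$$

*Proof.* Let $G$ have the $m$ vectors, divided by $\sqrt m$, as its columns. Give $V\times H$ the Euclidean norm

$$|(v,\beta)|^2=\|v-T^{1/2}\beta\|^2+\lambda\|\beta\|^2.$$

The map $F(v,\beta)=v-T^{1/2}\beta$ has norm at most one. Its restriction to $\{0\}\times H$ has squared Frobenius norm $\operatorname{tr}(T\Theta^{-1})$, so $\|F\|_F^2\le\operatorname{tr}(T\Theta^{-1})+\dim V$. Lemma 1(ii) gives $\|F^*(GG^\top-I)F\|\le\eta$. Hence

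$$\|G^\top(v-T^{1/2}\beta)\|^2+\lambda\|\beta\|^2\ge(1-\eta)|(v,\beta)|^2.$$

Minimizing both sides over $\beta$ yields

$$v^\top G(G^\top TG+\lambda I)^{-1}G^\top v\ge(1-\eta)v^\top\Theta^{-1}v.$$

The left side equals $\sup_y(v^\top Gy)^2/(y^\top G^\top TGy+\lambda\|y\|^2)$, which is at most the supremum in the statement. □

We now turn to the thresholds. Proposition 1 locates $\gamma$ without any of the three assumptions. Theorem 1 shows that the algorithm attains $\gamma$ and every $\gamma(u)$. Theorem 2 shows that $\gamma(u)$ cannot be lowered.

**Proposition 1.** *(i) If $n<\gamma$, then for every fixed or random design, every $R>0$ and every estimator, even one that knows the labels,*
$$\sup_{M\in\mathcal M,\ \|M\|_F\le R}\mathbb E\|\hat M-M\|_F^2\ge(1-n/\gamma)R^2.$$

*(ii) If $n\ge\gamma+K-1$, the map $M\mapsto XM$ is injective on $\mathcal M$ for Lebesgue-almost every $X$.*

*(iii) If $n\ge\gamma+K$, the following holds for almost every $X$ and almost every $M\in\mathcal M$. Among all label arrays that can fit $XM$ exactly, the true one is the unique minimizer of $\sum_\ell d_\ell K_\ell$, up to renaming of nonzero labels.*

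*Proof of Proposition 1.* (i) Let $W$ attain (1.1). The elements of $\mathcal M$ with all rows in $W$ form a space of dimension $\gamma\dim W$, whose image under $X$ has dimension at most $n\dim W$. Draw $M$ uniformly from the sphere of radius $R$ in this space. Given $X$, changing the sign of the component of $M$ in the kernel preserves both the prior and the law of $Y$. The Bayes risk is therefore at least the expected squared norm of that component, which is at least $(1-n/\gamma)R^2$.

(ii) We count dimensions of semialgebraic sets. The row space $W$ of a matrix $\Delta\in\mathcal M$ of rank $w\ge1$ is spanned by $w$ lines, each lying in some $V_\ell$. So $W$ ranges over a set of dimension at most $w(K-1)$. For given $W$, the matrix $\Delta$ lies in a space of dimension $f(W)\le\gamma w$. Thus the matrices in $\mathcal M$ of rank $w$ and unit Frobenius norm form a set of dimension at most $wn-1$. For each of them, $\{X:X\Delta=0\}$ has codimension $wn$. The union of these sets has dimension at most $nd-1$, and so has measure zero.

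(iii) Let $X_-$ consist of the first $n-1$ rows of $X$. By (ii), we may assume that it is injective on $\mathcal M$. Let $\mathcal M'\ne\mathcal M$ be the space of another label array, with $\dim\mathcal M'\le\dim\mathcal M$. We claim that $X\mathcal M\not\subset X\mathcal M'$ for almost every last row.

This is clear unless $X_-\mathcal M\subset X_-\mathcal M'$. In that case, comparing dimensions shows that $X_-$ is injective on $\mathcal M'$ too. Take $\Delta\in\mathcal M\setminus\mathcal M'$ and the unique $\Delta'\in\mathcal M'$ with $X_-\Delta'=X_-\Delta$. Almost every last row distinguishes $\Delta$ from $\Delta'$, which proves the claim.

It follows that $\{M\in\mathcal M:XM\in X\mathcal M'\}$ is a proper subspace of $\mathcal M$. There are finitely many label arrays, and $\mathcal M$ determines its own array up to renaming. □

For $K=1$, part (ii) also follows from the matroid partition theorem of Edmonds (1965).

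To state the main theorem, put $\nu=(1-\epsilon)n$, $H=W_\nu^\perp$ and $\bar V_\ell=P_HV_\ell$. For $0\ne W\subset H$, (2.2) gives

$$\sum_\ell d_\ell\dim(\bar V_\ell\cap W)=f(W+W_\nu)-f(W_\nu)<\nu\dim W.\tag{4.2}$$

Lemma 2 therefore provides a smallest $\Theta$ on $H$ with

$$\Theta=I+\frac1\nu\sum_\ell d_\ell\,\mathcal S_{\bar V_\ell}(\Theta).\tag{4.3}$$

For a unit vector $u\in H$, define the conditioning factor

$$\kappa(u)=1+p\max_\ell u^\top\mathcal S_{\bar V_\ell}(\Theta)u.$$

It is finite and depends only on $u$, the labels and the ratios $d_\ell/\nu$. It can be large when the subnetworks are nearly dependent. For independently drawn labels, Proposition 2 bounds $\kappa(e_j)$ by a constant once $n$ is a large enough multiple of $\gamma$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Fix a set $\mathcal U$ of at most $p^2$ unit vectors $u$ with $\gamma(u)<(1-\epsilon)n$. With probability at least $1-\delta$, the following statements hold.*

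*(i) $\operatorname{rank}B^L_\ell\le K_\ell$ for every $\ell$. In particular, no inactive factor is selected.*

*(ii) For every $u\in\mathcal U$,*
$$\max_\ell\|(B^L_\ell-M_\ell)u\|^2\le\rho(u)^2:=C\left\{\frac{\kappa(u)\bar\sigma^2}n\Big(\frac{d_0}p+L^2\xi\Big)+\tau^2d_0\right\}.\tag{4.4}$$

*(iii) Suppose also that $\gamma<(1-\epsilon)n$ and $e_1,\dots,e_p\in\mathcal U$. If, for each active $\ell$, the points $0,\mu_{\ell1},\dots,\mu_{\ell K_\ell}$ are at mutual distance at least $\zeta>4\max_j\rho(e_j)$, then Step 5 returns every $K_\ell$ and every label, up to renaming.*

*Proof of Theorem 1.* Put $\theta_\ell=\sqrt{d_\ell/n_0}$ and $h=L(r+\xi)$. We have $n_0\ge(1-\eta)n$ and $n'\ge\eta n/(4L)$. Assumption 3 gives

$$\frac h{n'}\le C\Big(c_1+\frac1{C_1}\Big)\frac{d_0}n,\qquad\frac k{n'}\le\frac C{C_1}.\tag{4.5}$$

We choose $c_1$ small and then $C_1$ large. Parts 1 and 2 below use $O(qL)$ events, for which we take $x=Ch$ in the lemmas. Parts 3 and 5 use $O(p^2q)$ events, with $x=C\xi$. The probability of each event is bounded under the conditioning stated where it appears. A union bound then gives total failure probability at most $\delta$.

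*Part 1: reusing the main sample.* Append the whitened noise to the design by writing $\tilde X=[X,E\Sigma^{-1/2}]$. This matrix is standard Gaussian. Put

$$\Delta_t=\begin{bmatrix}B-B^t\\ \Sigma^{1/2}\end{bmatrix}A,\qquad T_t=(B-B^t)^\top(B-B^t)+\Sigma.$$

Then $\hat E_t=\tilde X^{\rm m}\Delta_t$, $\hat E_t'=\tilde X'\Delta_t$ and $\Delta_t^\top\Delta_t=A^\top T_tA$.

In round $t$, let $Q$ be the result of applying Gram–Schmidt to $[\Delta_0,\dots,\Delta_t]$, and write $\Delta_t=QJ$. The matrix $Q$ has at most $Lr\le n'$ columns. Almost surely, $U$ and $U'$ are the Gram–Schmidt bases of $\tilde X^{\rm m}Q$ and $\tilde X'Q$, since the variables $\chi_i$ of Lemma 4 are positive.

Condition on $B$, $A$ and all the small batches. The estimate $B^{t+1}$ depends on the main sample only through the products $(\tilde X^{\rm m})^\top U_i$ formed up to round $t$. So the columns of $Q$, over all rounds, are chosen as Lemma 4(i) requires. We extend them to $Lr$ columns if necessary and apply that lemma once. Since $F_0$ is triangular, its identity holds for every initial set of columns, and hence in every round.

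Separately, the batch used in Step 2 of round $t$ is independent of the matrix $Q$ of that round. Lemma 4(ii) gives $\hat E_t'=\sqrt{n'}\,U'(I+F)J$, with $\|F\|\le C\sqrt{h/n'}$.

Combining the two identities, we obtain $O_\ell-B_\ell A=\Gamma_{(\ell)}J$. Here the subscript $(\ell)$ denotes row block $\ell$, and

$$\Gamma=QF+n_0^{-1/2}(G+QF_0)(I+F).$$

Let $\Pi_\ell$ project onto the column space of $M_\ell A$, which has dimension at most $r$. Lemma 1(i) gives $\|G_{(\ell)}\|\le\sqrt{d_\ell}+C\sqrt h$ and $\|\Pi_\ell G_{(\ell)}\|\le C\sqrt h$. As $d_\ell\le C^*n$, we also have $\|\Gamma_{(\ell)}-G_{(\ell)}/\sqrt{n_0}\|\le C\sqrt{h/n'}$. By (4.5),

$$\|F\|\le\eta,\qquad\|\Gamma_{(\ell)}\|\le(1+\eta)\theta_\ell,\qquad\|\Pi_\ell\Gamma_{(\ell)}\|\le\eta\theta_\ell.$$

Since $S=J^\top(I+F)^\top(I+F)J+\omega^2I$, it follows that

$$\|JS^{-1/2}\|\le\frac1{1-\eta},\qquad S\preceq(1+\eta)^2A^\top(T_t+\omega^2I)A.\tag{4.6}$$

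Given $A$, the rows of $\Xi_\ell A$ are i.i.d. centered Gaussian vectors with covariance at most $\tau^2I$. Thus $\|\Xi_\ell A\|\le2\tau\sqrt{d_\ell}$. The choice of $\omega$ then gives $\|\Xi_\ell AS^{-1/2}\|\le\eta\theta_\ell$.

Consequently $N_\ell=(O_\ell-M_\ell A)S^{-1/2}$ satisfies $\|N_\ell\|\le(1+4\eta)\theta_\ell$ and $\|\Pi_\ell N_\ell\|\le3\eta\theta_\ell$. With $P_\ell=\hat U_\ell\hat U_\ell^\top$, Lemma 3 yields

$$\operatorname{rank}P_\ell\le K_\ell,\qquad\|(I-P_\ell)M_\ell AS^{-1/2}\|\le(1+7\eta)\theta_\ell.\tag{4.7}$$

This proves (i).

*Part 2: the least squares step.* Let $\hat U$ and $P$ be block diagonal with blocks $\hat U_\ell$ and $P_\ell$. Put $T^\circ=B^\top(I-P)B+\Sigma$. Condition on $B$, $A$ and the data used so far. By (4.7), we need only consider the case $\operatorname{rank}P\le k$.

The regression error $X''(I-P)B+E''$ has i.i.d. $N(0,T^\circ)$ rows and is independent of the regressors $X''\hat U$. Therefore

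$$B^{t+1}=PB+\hat U\Psi^{-1/2}G''(T^\circ)^{1/2},\tag{4.8}$$

where $\Psi$ is the Gram matrix of the regressors and $G''$ is standard Gaussian, independent of $\Psi$.

Lemma 1(i) gives $\Psi\succeq(n'/4)I$. It also bounds the norm of $G''$ on the $r$-dimensional space $(T^\circ)^{1/2}\operatorname{col}(A)$ by $C\sqrt{k+h}$. The last term of (4.8) is orthogonal to $(I-P)B$, and $\Xi_\ell=0$ for inactive $\ell$. So by (4.5), every $u\in\operatorname{col}(A)$ satisfies

$$\begin{aligned}u^\top(T_{t+1}+\omega^2I)u&\le(1+\eta)u^\top T^\circ u+\omega^2\|u\|^2\\&\le(1+\eta)^2\|(I-P)Mu\|^2+C_2\bar\sigma^2\|u\|^2.\end{aligned}\tag{4.9}$$

*Part 3: the random contrasts.* We may assume $H\ne0$. Put

$$H_A=H\cap\operatorname{col}(A),\qquad\alpha=c_2r/p,\qquad T=\Theta-I+\alpha I,$$

where $c_2\le1/2$ is a small constant chosen before $C_1$. We claim that

$$\sup_{0\ne u\in H_A}\frac{(v^\top u)^2}{u^\top Tu}\ge(1-\eta)v^\top\Theta^{-1}v\qquad\text{for all }\ell\text{ and }v\in\bar V_\ell.\tag{4.10}$$

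If $r=p$, this holds because $H_A=H$ and $T\preceq\Theta$.

If $r<p$, then $r\ge c_1d_0/(2L^2)$. Since $D\le C^*kd_0$, Assumption 3 with $C_1$ large gives

$$D/\nu+\xi\le c_2r.\tag{4.11}$$

By (2.2), $\dim W_\nu\le D/\nu\le r/2$. By (4.3), $\operatorname{tr}(T\Theta^{-1})\le D/\nu+\alpha p\le2c_2r$.

Represent $\operatorname{col}(A)$ as the range of a standard Gaussian $p\times r$ matrix $G_A$. The matrices $P_{W_\nu}G_A$ and $P_HG_A$ are independent. Applying $G_A$ to an orthonormal basis of the kernel of $P_{W_\nu}G_A$ shows that $H_A$ is spanned by at least $r/2$ independent standard Gaussian vectors of $H$. For $c_2$ small, Lemma 5 with $\lambda=1-\alpha$ proves (4.10).

*Part 4: contraction.* Define

$$\lambda_0=\frac{2\|M\|^2+C_2\bar\sigma^2}\alpha,\qquad\lambda_{t+1}=\max\Big\{e^{-\epsilon/2}\lambda_t,\ \frac{C_2\bar\sigma^2}\alpha\Big\}.$$

We show by induction that

$$u^\top(T_t+\omega^2I)u\le\lambda_t\,u^\top Tu\qquad\text{for all }u\in H_A.\tag{4.12}$$

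For $t=0$ this follows from $T\succeq\alpha I$ and $\|\Xi A\|^2\le4\tau^2s$, after enlarging $C_2$ if needed.

Assume (4.12) in round $t$. For a unit vector $y\in\mathbb R^{d_\ell}$, let $v=P_HM_\ell^\top(I-P_\ell)y$, which lies in $\bar V_\ell$. By (4.6) and (4.7), every $u\in H_A$ satisfies

$$(v^\top u)^2\le(1+7\eta)^2(1+\eta)^2\theta_\ell^2\lambda_t\,u^\top Tu.$$

Then (4.10) and $n_0\ge(1-\eta)n$ give $v^\top\Theta^{-1}v\le e^{19\eta}\lambda_td_\ell/n$. Applying (3.1) and maximizing over $y$, we find

$$\|(I-P_\ell)M_\ell u\|^2\le e^{19\eta}\lambda_t\frac{d_\ell}n\,u^\top\mathcal S_{\bar V_\ell}(\Theta)u\qquad\text{for all }u\in H.\tag{4.13}$$

Summing over $\ell$ and using (4.3) gives

$$\|(I-P)Mu\|^2\le e^{19\eta}(1-\epsilon)\lambda_t\,u^\top(\Theta-I)u.$$

Since $e^{21\eta}(1-\epsilon)\le e^{-\epsilon/2}$, inequality (4.9) now yields (4.12) for $t+1$.

*Part 5: the last round.* The lower bound on $L$ gives $\lambda_{L-1}\le C\bar\sigma^2p/r$. Each $u\in\mathcal U$ lies in $H$, so (4.13) in the last round implies

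$$\|(I-P_\ell)M_\ell u\|^2\le C\kappa(u)\bar\sigma^2\frac{d_\ell}{rn}.\tag{4.14}$$

The left side vanishes if $\bar V_\ell=0$. The sum of the $d_\ell$ over the remaining factors is at most $rn$. This follows from (4.2) with $W=H$ when $r=p$, and from (4.11) when $r<p$. Lemma 1(i) also gives $\|\Xi_\ell u\|\le2\tau\sqrt{d_\ell}$ for all $\ell$ and all $u\in\mathcal U$. Hence $u^\top T^\circ u\le C\kappa(u)\bar\sigma^2$.

By (4.8), $(B^L_\ell-M_\ell)u$ is the sum of $-(I-P_\ell)M_\ell u$, $P_\ell\Xi_\ell u$ and a conditionally Gaussian vector. That vector is centered, with covariance of rank at most $K$ and norm at most $4u^\top T^\circ u/n'$. Its squared norm is therefore at most $C\kappa(u)\bar\sigma^2L\xi/n$. Together with (4.14) and $d_0/r\le d_0/p+CL^2$, this proves (ii).

For (iii), put $\rho=\max_j\rho(e_j)$ and give the origin label $0$. Points with the same label are within $2\rho<\zeta/2$ of each other. Points with different labels are at distance at least $\zeta-2\rho>\zeta/2$. □

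**Remark 1.** The proof of (i) and (ii) uses only that the rows of $M_\ell$ lie in a subspace $V_\ell$ of dimension $K_\ell$. With $\tau=0$, these two statements therefore hold for arbitrary blocks of low rank, which is the model of Li et al. (2019).

**Theorem 2.** *Fix the labels and suppose that Assumptions 1 and 2 hold. There are $c>0$ and $d_*$, depending only on the labels, $\epsilon$ and $C^*$, such that the following holds when $d_0\ge d_*$. Let $W=W_{(1+\epsilon)n}$, and let $\mathcal B$ be any Frobenius ball of radius $R$ in $\mathcal M$.*

*(i) If $\gamma(u)>(1+\epsilon)n$, then $P_Wu\ne0$. Every estimator $\hat m$ of $Mu$, even one that knows the labels, satisfies*
$$\sup_{M\in\mathcal B}\mathbb P\{\|\hat m-Mu\|\ge cR\|P_Wu\|\}\ge0.9.$$

*(ii) Suppose that $\tau=0$, that $\gamma>(1+\epsilon)n$, and that factor $\ell_0$ is inactive. There is a unit vector $v\in\mathbb R^p$, taking at most $K$ distinct nonzero values, with the following property. Let $\|\mu\|\le cR/\sqrt n$, and obtain $\mathcal B'$ from $\mathcal B$ by setting block $\ell_0$ equal to $\mu v^\top$. For every test of $\mathcal B$ against $\mathcal B'$, the two maximal error probabilities sum to at least $0.9$.*

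*Proof of Theorem 2.* In both parts $W\ne0$. We may assume $n\ge d_0/2$. Otherwise we raise $n$ to $\lceil d_0/2\rceil$, which only helps the statistician and leaves $W$ unchanged.

As a largest maximizer, $W$ is determined by the integers $\dim W$ and $\dim(V_\ell\cap W)$. So only finitely many $W$ can occur, and the constants below may depend on $W$ and on the labels.

Add an independent row $x_+^\top$ to $X$, and call the result $X^+$. Let $P_\ell'=P_{V_\ell\cap W}$. For $\Lambda\in\mathbb R^{(n+1)\times p}$ with rows in $W$, define the seminorm

$$\phi(\Lambda)^2=\frac1n\sum_\ell\|(X^+_\ell)^\top\Lambda P_\ell'\|_F^2.$$

We first show that, with probability at least $0.99$,

$$\phi(\Lambda)\ge c_3\|\Lambda\|_F\qquad\text{for all such }\Lambda.\tag{4.15}$$

For a $j$-dimensional subspace $W'\subset W$, (2.2) gives

$$\sum_\ell d_\ell\operatorname{rank}(P_{W'}P_\ell')=f(W)-f(W\cap W'^\perp)\ge(1+\epsilon)nj.$$

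By compactness of the Grassmannians, there is $c_0>0$ such that this inequality holds for every $W'$ when only the singular values above $c_0$ are counted. Indeed, each $W'$ has a neighborhood on which none of its nonzero singular values falls by more than half, and finitely many such neighborhoods suffice.

By Lemma 1(i), with probability at least $1-2ke^{-n}$ we have $\phi(\Lambda)\le C_3\|\Lambda\|$ for all $\Lambda$. For $0<a\le1$, let $\mathcal R_j(a)$ be the set of $\Lambda$ of rank $j$ whose nonzero singular values lie in $[a,1]$. For fixed $\Lambda\in\mathcal R_j(a)$, the variable $n\phi(\Lambda)^2$ dominates $a^2c_0^2$ times a chi-squared variable with at least $(1+\epsilon)nj$ degrees of freedom. The bound $\mathbb P(\chi^2_m\le tm)\le(et)^{m/2}$ then gives, for small $b>0$,

$$\mathbb P\{\phi(\Lambda)\le3C_3b\}\le(C_4b/a)^{(1+\epsilon)nj}.$$

Each element of $\mathcal R_j(a)$ is the product of an $(n+1)\times j$ matrix and a $j\times p$ matrix, both of norm at most one. So $\mathcal R_j(a)$ contains a $b$-net in operator norm with at most $(12/b)^{(n+1+p)j}$ points. For $d_*$ large, $n+1+p\le(1+\epsilon/2)n$. Hence there is $b(a)\in(0,a)$ such that $\phi>3C_3b(a)$ on the whole $b(a)$-net, except with probability $e^{-n}$.

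Set $a_1=1$ and $a_{j+1}=b(a_j)$, and apply this to $\mathcal R_j(a_j)$ for each $j\le\dim W$. Given $\Lambda$ with $\|\Lambda\|=1$, take the largest $j$ for which its $j$-th singular value is at least $a_j$. Truncating $\Lambda$ to rank $j$ shows that it is within $2a_{j+1}$ of a net point. Thus $\phi(\Lambda)\ge C_3a_{j+1}$. This proves (4.15).

(i) Let $M$ be the center of $\mathcal B$ plus a random matrix $\Delta$, whose rows in block $\ell$ are independent $N(0,R^2P_\ell'/(100D))$ vectors. By Markov's inequality, $M\in\mathcal B$ with probability at least $0.99$. On the event (4.15), since $n/D\ge1/(2C^*k)$,

$$\operatorname{Var}\big(\langle\Lambda,X^+\Delta\rangle\mid X^+\big)=\frac{R^2n\,\phi(\Lambda)^2}{100D}\ge c_4^2R^2\|\Lambda\|_F^2.\tag{4.16}$$

Given $(X^+,X\Delta,\Xi,E)$, the variable $x_+^\top Mu$ is Gaussian. Its variance is the minimum of the variance in (4.16) over all $\Lambda$ with last row $(P_Wu)^\top$. It is therefore at least $c_4^2R^2\|P_Wu\|^2$. It follows that

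$$|x_+^\top(\hat m-Mu)|\ge0.01\,c_4R\|P_Wu\|$$

with probability at least $0.98$. Since $x_+$ is independent of $\hat m-Mu$, the left side is at most $3\|\hat m-Mu\|$ with probability at least $0.99$. This proves (i).

(ii) As $f(W)>0$, some $V_\ell\cap W$ contains a unit vector $v$. Use the same prior under both hypotheses. The alternative adds $X_{\ell_0}\mu v^\top$ to the data, and the rows of this matrix lie in $W$. By (4.16), with probability at least $0.99$ the conditional total variation distance given $X$ is at most $\|X_{\ell_0}\mu\|/(c_4R)$. The expectation of this bound is at most $c/c_4$, which is below $0.01$ for small $c$. Restricting the two priors to $\mathcal B$ and $\mathcal B'$ costs at most $0.02$ more. □

**Remark 2.** Theorems 1 and 2 give a sharp transition. Fix the labels, a unit vector $u$ with $\gamma(u)>0$, and the ratios $d_\ell/n$. Let $n\to\infty$ with $\|M\|_F\le R=n^b\bar\sigma$, for any fixed $b>0$. If $n>\gamma(u)$, the algorithm estimates $Mu$ with error $O_P(\bar\sigma)$ in $O(\log n)$ rounds. If $n<\gamma(u)$, every estimator has worst-case error of order $R$.

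In Theorem 2(ii), the undetectable subnetworks are the nonzero level sets of $v$. Their separation can be of order $R/\sqrt n$, and so can exceed any multiple of the noise level. Adding factor $\ell_0$ raises $\gamma$ by at most $d_{\ell_0}$. For this testing problem, the two theorems therefore match to within the length of one group.

## 5 Examples

*Nested and identical subnetworks.* Let $p$ factors of length $d_0$ induce the nested subnetworks $\{1,\dots,\ell\}$, for $\ell\le p$. Their indicators are linearly independent, so $\gamma=d_0$. Yet the first task has $pd_0$ nonzero coefficients. If all the factors instead induce the same subnetwork, then $\gamma=pd_0$.

*When a second task helps.* Let $p=2$, and let three factors induce $\{1\}$, $\{2\}$ and $\{1,2\}$. Comparing the three lines with the whole plane gives

$$\gamma(e_1)=\min\Big\{d_1+d_3,\ \max\Big(d_1,\ d_3,\ \frac{d_1+d_2+d_3}2\Big)\Big\}.$$

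The second task lowers the threshold of the first exactly when $d_2<d_1+d_3$.

*Independent labels.* Finally, we consider labels drawn as in Yao et al.

**Proposition 2.** *Suppose that Assumption 2 holds and that $g$ factors are active. Let their labels be independent, with $\mathbb P(z_{\ell j}=a)=w_{\ell a}\ge w_*>0$ for $0\le a\le K_\ell$. There is $C$, depending only on $w_*$ and $C^*$, such that if $p\ge C\log(2g/\delta)$, the following holds with probability at least $1-\delta$:*

$$\max\{d_0,s/p\}\le\gamma\le C(d_0+s/p),$$

*and $\max_j\kappa(e_j)\le C$ whenever $n\ge2C(d_0+s/p)$.*

*Proof of Proposition 2.* By Chernoff's bound, with probability at least $1-\delta/2$ all the empirical frequencies $\hat w_{\ell a}$ are at least $w_*/2$. The lower bound follows by taking $W=V_\ell$ and $W=\mathbb R^p$ in (1.1).

Write $w_\ell=(w_{\ell a})_{a\ge1}$. For fixed unit vectors, the bilinear form of the $p\times k$ matrix $[Z_\ell-\mathbf 1w_\ell^\top]_\ell$ is a sum of independent centered terms whose squared ranges sum to at most $4$. Hoeffding's inequality and a union bound over $1/4$-nets bound the squared norm of this matrix by $C(p+k)$, with probability at least $1-\delta/2$. Hence

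$$\sum_\ell Z_\ell Z_\ell^\top\preceq2g\,\mathbf 1\mathbf 1^\top+C(p+k)I.\tag{5.1}$$

Let $\Theta'=2I+x\mathbf 1\mathbf 1^\top$ with $x>0$, so that $\Theta'^{-1}\succeq(I-\mathbf 1\mathbf 1^\top/p)/2$. By the Cauchy–Schwarz inequality,

$$Z_\ell^\top\Theta'^{-1}Z_\ell\succeq\frac p2\big(\operatorname{diag}\hat w_\ell-\hat w_\ell\hat w_\ell^\top\big)\succeq\frac p2\hat w_{\ell0}\operatorname{diag}\hat w_\ell\succeq\frac{pw_*^2}8I.$$

Therefore

$$\mathcal S_{V_\ell}(\Theta')=Z_\ell(Z_\ell^\top\Theta'^{-1}Z_\ell)^{-1}Z_\ell^\top\preceq\frac8{pw_*^2}Z_\ell Z_\ell^\top.$$

Since $k\le g/w_*$, (5.1) shows that $\Phi(\Theta')\preceq\Theta'$ when $\nu\ge C(d_0+s/p)$ and $x$ is large. Lemma 2 gives $\gamma<\nu$ and $\Theta\preceq\Theta'$. Thus $\kappa(e_j)\le1+8/w_*^2$. □

For such labels, the sample size conditions of Theorem 1 reduce to

$$n\gtrsim d_0+s/p+gL^2,$$

for any fixed number of components. Yao et al. require $n\gg s\log(pd)$, where $s\asymp gd_0$.

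**Remark 3.** The condition $n\ge C_1L^2k$ is necessary for label recovery up to logarithmic factors. Take $K=1$, $\tau=0$, $\Sigma=\sigma^2I$, known centers of norm $\zeta$, and labels given by fair coins. The labels of one task carry $k$ bits. The data carry at most $(n/2)\log_2(1+k\zeta^2/\sigma^2)$ bits about them. For large $k$, Fano's inequality then requires $n\gtrsim k/\log(1+k\zeta^2/\sigma^2)$, even though $\gamma=O(d_0)$ when $p\ge k$.

**Remark 4.** Theorem 1 concerns the algorithm of Section 3 and does not establish convergence of the generalized EM iteration of Yao et al. When $\tau>0$, its exact recovery statement needs a separation of order at least $\tau\sqrt{d_0}$. Their bound on the excess misclassification rate allows constant separation. We also do not know whether $\gamma$ can be attained in polynomial time for correlated groups or for groups of bounded length.

## References

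Anderson, W. N. (1971). Shorted operators. *SIAM Journal on Applied Mathematics*, 20:520–525.

Avron, H., Clarkson, K. L., and Woodruff, D. P. (2017). Sharper bounds for regularized data fitting. In *APPROX/RANDOM 2017*.

Baron, D., Duarte, M. F., Wakin, M. B., Sarvotham, S., and Baraniuk, R. G. (2009). Distributed compressive sensing. arXiv:0901.3403.

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, 57:764–785.

Bennett, J., Carbery, A., Christ, M., and Tao, T. (2008). The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geometric and Functional Analysis*, 17:1343–1415.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325:333–366.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366.

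Dey, A. and Donoho, D. (2025). Optimal vector compressed sensing using James Stein shrinkage. arXiv:2505.00326.

Donoho, D. L., Johnstone, I., and Montanari, A. (2013). Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Transactions on Information Theory*, 59:3396–3433.

Edmonds, J. (1965). Minimum partition of a matroid into independent subsets. *Journal of Research of the National Bureau of Standards*, 69B:67–72.

Garg, A., Gurvits, L., Oliveira, R., and Wigderson, A. (2018). Algorithmic and optimization aspects of Brascamp–Lieb inequalities, via operator scaling. *Geometric and Functional Analysis*, 28:100–145.

Harder, G. and Narasimhan, M. S. (1975). On the cohomology groups of moduli spaces of vector bundles on curves. *Mathematische Annalen*, 212:215–248.

Kent, J. T. and Tyler, D. E. (1988). Maximum likelihood estimation for the wrapped Cauchy distribution. *Journal of Applied Statistics*, 15:247–254.

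Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23:110–133.

Li, G., Liu, X., and Chen, K. (2019). Integrative multi-view regression: bridging group-sparse and low-rank models. *Biometrics*, 75:593–602.

Li, G. and Wei, Y. (2022). A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313.

Li, X. and Li, Z. (2026). Multitask regression with pairwise fusion. arXiv:2609.27280.

Obozinski, G., Wainwright, M. J., and Jordan, M. I. (2011). Support union recovery in high-dimensional multivariate regression. *The Annals of Statistics*, 39:1–47.

Strohmer, T. and Wei, K. (2017). Painless breakups: efficient demixing of low rank matrices. arXiv:1703.09848.

Yao, Y., Dai, W., Wang, S., Liu, Z., and Zhang, H. Identifying group-wise mixtures in high-dimensional multi-task learning model with an application in reconstructing brain subnetworks. Manuscript.

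Zhong, L. W. and Kwok, J. T. (2012). Convex multitask learning with flexible task clusters. In *Proceedings of the 29th International Conference on Machine Learning*.
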